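# How Many Bits Can Contextual Sparsity Save? Transfer Bounds for Offloaded SwiGLU Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Offloading systems for Mixture-of-Experts (MoE) models shrink an expert in two ways: they quantize its weights, and they skip the weights that matter little for the current input. We bound what the second step can add to the first, allowing arbitrary encodings, caches, predictors and adaptive reads.

We consider a SwiGLU expert whose width is proportional to the hidden dimension $d$, with weights drawn from any distribution on well-conditioned matrices. The input is independent of the weights and has bounded sixth moments and differential entropy at least $-O(d)$. Suppose a system attains output error $2^{-p}$, with $2\le p\le d$, and its requests reveal $I$ bits about the input. We prove that the data on the GPU determine the whole $p$-bit expert, up to $O(1+I/d)$ bits per weight. Neuron masks therefore save only $O(1)$ bits per weight over static compression, whereas with a ReLU gate they can save about half of all bits.

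The dependence on the requests is tight. For $p$-bit weights and Gaussian inputs, reading a $B$-bit block from a store $S$ times larger than the traffic replaces $B+\Theta(d\log S)$ bits of weights, provided $B\gtrsim d\log p$ and $\log p\lesssim\log S\le 2^p$. Our constants are large, so these bounds are informative at high precision.

## 1 Introduction

When an MoE model does not fit in GPU memory, its experts are kept in DRAM and moved over PCIe as tokens need them. One expert of Mixtral-8×7B has about 176 million weights, and moving it takes longer than evaluating it (Zhou et al., 2025).

FloE (Zhou et al., 2025) reduces this transfer by combining quantization with contextual sparsity. A low-bit up projection predicts which neurons matter, and a compact layout delivers the gate and down weights of those neurons. Its analysis ranks three pruning rules under a model of independent activations. It does not say how much better another system could do.

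There are many other systems. A host with spare DRAM could store rotated copies, coded combinations of neurons, or tables of partial results. Counting parameters excludes none of these, because the GPU needs only one output vector. This leads to the question we study:

*Once an expert has been quantized, how much more of its transfer can be avoided by looking at the input?*

We answer it for well-conditioned SwiGLU experts of width $\Theta(d)$, on inputs with bounded moments and entropy at least $-O(d)$. At precision $2\le p\le d$, the saving is at most $O(1)$ bits per weight, plus $O(d)$ bits in total for each bit that the requests reveal about the input (Section 3.2). The weights need not be Gaussian or independent, and the encoding is unrestricted. A neuron mask reveals $O(d)$ bits, so the fraction of a $p$-bit expert that it can save beyond static compression is $O(1/p)$.

This exchange rate is optimal. In a range of block sizes and storage budgets, residue tables gain $\Omega(d)$ weight bits per address bit on every $p$-bit expert in the class (Section 3.3). In that range, and for large $p$, a constant fraction of the traffic can be saved exactly when blocks have $O(d\log S)$ bits.

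Finally, we bound the value of a coded VRAM cache under balanced routing, and show that at fixed precision on Gaussian inputs, coarse transfers gain nothing from adaptivity (Section 3.4). All results concern the output error of an expert. We make no claim about task accuracy.

## 2 Related Work

**Offloading and sparsity.** Offloading systems combine caching and prefetching with quantization (Eliseev & Mazur, 2023; Tang et al., 2024) or with bundled neuron reads (Alizadeh et al., 2023). Contextual sparsity has been exploited in ReLU networks (Liu et al., 2023; Mirzadeh et al., 2023) and in SwiGLU networks (Lee et al., 2024; Liu et al., 2024; Liu et al., 2026). These works evaluate particular selection rules.

**Limits of compression and routing.** Rate–distortion bounds for networks and matrix products treat descriptions of the weights that are fixed before the input arrives (Gao et al., 2019; Ordentlich & Polyanskiy, 2024). Boix-Adserà (2025), building on Boix-Adserà & Rigollet (2025), shows that a hard-gated MoE with fewer than $d/2$ active neurons and at most $e^{cd}$ routes cannot approximate the identity on Gaussian inputs. We share the idea that a likely routing region cannot be too degenerate. We count bits and allow any decoder.

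**Access and redundancy.** The closest lower bound we know is due to Clifford, Grønlund & Larsen (2015). They show that multiplying by a preprocessed $d\times d$ matrix over a finite field $\mathbb F$ takes
$$\Omega\big(\min\{d\log|\mathbb F|/\log\varrho,\ d^2\log|\mathbb F|/B\}\big)$$
reads of $B$ bits, where $\varrho$ is the storage overhead. Chakraborty, Kamma & Larsen (2018) treat succinct storage. Ramkumar, Raviv & Tamo (2023) and Li & Wootters (2025) study access–redundancy trade-offs for quantized linear computations.

Our bound concerns approximate evaluation of a nonlinear layer, holds for every prior on well-conditioned weights, and has leading constant one. The reduction from reads to communication follows Miltersen et al. (1998). Our upper bound combines table lookup (Arlazarov et al., 1970; Williams, 2007) with reduction modulo small primes (Kedlaya & Umans, 2011).

## 3 The Transfer Cost of an Expert

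### 3.1 Expert Inference with Offloading

An expert $W$ has gate, up and down rows $g_i,u_i,v_i\in\mathbb R^d$ for $i\in[m]$, hence $N=3md$ weights. It computes
$$f_W(x)=\sum_{i=1}^m \sigma(b_i+g_i\cdot x)\,(u_i\cdot x)\,v_i .$$
The biases $b_i$ are fixed and known, and may be zero. The activation $\sigma$ is SiLU, GELU, or any other function that is admissible in the sense of Appendix A.1.

For a set $\alpha$ of neurons, let $\Theta_\alpha$ have rows $g_i,u_i$ and let $V_\alpha$ have rows $v_i$, for $i\in\alpha$. Fix $K\ge2$.

- The expert is **regular** if $d/K\le m\le Kd$, $|b_i|\le K$, the three projections have operator norm at most $K$, and $\Theta_\alpha\Theta_\alpha^\top$ and $V_\alpha V_\alpha^\top$ have all eigenvalues at least $K^{-2}$ whenever $|\alpha|\le d/K$.
- The input is **regular** if $\mathbb E(\theta\cdot x)^6\le K$ for every unit vector $\theta$, and its differential entropy is at least $-Kd$.

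Throughout, $W$ and $x$ are independent. Positive constants $c,C$ depend only on $K$ and $\sigma$.

An **offloading system** encodes $W$, in any way, into $M$ resident bits and at most $St$ blocks of $B$ bits, where $S\ge1$. The GPU reads blocks adaptively, at most $t$ on average. Its computation is free. It may also use context, such as earlier hidden states, provided that the context and $x$ together are independent of $W$.

Let $Z$ consist of the resident bits and the set of address–content pairs that were read. Appendix A.1 shows that $W$ and $x$ are conditionally independent given $Z$, and that
$$I(W;Z)\le M+tB,\qquad I(x;Z)\le t\log(eS). \tag{1}$$

More generally, a **transcript** is any discrete $Z$ given which $W$ and $x$ are independent. We call $I(x;Z)$ its **request information**. It has **error** $\varepsilon$ if some decoder satisfies
$$\mathbb E|\hat f(x,Z)-f_W(x)|^2\le\varepsilon^2d .$$

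Put $\varepsilon=2^{-p}$, and let $\widehat W$ be $2^p\sqrt d\,W$ rounded entrywise to integers. Static compression attains error $\varepsilon$ with $H(\widehat W)+CN$ bits (Appendix A.1).

### 3.2 What the Transferred Bits Must Contain

**Question 1.** *Can the GPU obtain the output for one input without learning most of the expert?*

**Theorem 3.1 (informal).** *For regular experts and inputs, and $2\le p\le d$, a transcript with error $2^{-p}$ determines $\widehat W$ up to $C(N+d\,I(x;Z))$ bits. Hence every offloading system with this error satisfies*
$$M+tB\ \ge\ H(\widehat W)-CN-C\,d\,t\log(eS). \tag{2}$$

The formal statement is Theorem A.1. The difficulty is that a given transcript needs to be useful only on the inputs that produce it. These inputs may form an exponentially small set of arbitrary shape, chosen with knowledge of the weights.

**Observation 1.** *Restricting the input to such a set hides few directions of weight space.*

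We prove this as a lower bound on the determinant of the expert's sensitivity matrix (Lemma A.5). The proof builds random parallelepipeds whose vertices all produce the same transcript. Their edges are chosen so that the alternating sum over the vertices cancels all neurons outside a well-conditioned group.

A determinant gives only local information. To make it global, we reveal noisy copies of the weights at increasing precision and bound the new information in each copy. The bounds are summable, which is why the loss does not grow with $p$ (Lemma A.6).

### 3.3 Block Size and Storage Redundancy

**Question 2.** *Can a layout really convert one address bit into $\Omega(d)$ weight bits?*

For an integer $p\ge2$, let $\mathcal W_p$ be the regular experts for which every entry of $\sqrt d\,W$ is a multiple of $2^{-p}$ in $(-\frac12,\frac12)$. Take $x\sim\mathcal N(0,I_d)$ and $M=0$. Let $t^*$ be the least integer $t$ for which one system, storing at most $St$ blocks and always reading at most $t$, has error $2^{-p}$ on every $W\in\mathcal W_p$.

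**Theorem 3.2.** *Let $K$ exceed an absolute constant, let $d\ge C$, $d/K\le m\le Kd$, $2\le p\le d$ and $S\ge2$. Then*
$$t^*\ \ge\ \frac{N(p-C)}{B+Cd\log S}.$$
*If also $B\ge Cd\log p$ and $C\log p\le\log S\le2^p$, then*
$$t^*\ \le\ \frac{Np}{B+cd\log S}+Cp .$$

**Observation 2.** *In this range, a read is worth its payload plus $\Theta(d\log S)$ bits.*

The construction (Appendix B) does not rely on small activations. It returns the three fixed-point matrix–vector products exactly.

### 3.4 Resident Memory and Coarse Transfers

The main bound extends to a layer whose experts share one encoded cache.

**Corollary 3.3.** *Let $W_1,\dots,W_n$ be regular experts with any joint law, independent of $x$. Suppose a fixed router selects $k$ experts from $x$, each with probability $k/n$, and that $x$ is regular conditionally on each possible route. If a system outputs each selected expert with error $2^{-p}$ conditionally on each route, where $2\le p\le d$, then*
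$$tB\ \ge\ \frac kn\Big(H(\widehat W_1,\dots,\widehat W_n)-M\Big)-Ck\big(N+d\,t\log(eS)\big).$$

For incompressible experts, the leading term is the cost of keeping $M/n$ bits of each expert resident and fetching the rest.

At low precision, the term $CN$ makes (2) uninformative. For coarse transfers, a different argument avoids that term.

**Proposition 3.4.** *Let $W$ be regular and $x\sim\mathcal N(0,I_d)$. Suppose a transcript has error $\varepsilon$ and request information at most $\delta d$, with $0<\delta\le\frac12$. Then a transcript generated from an independent dummy input has error $\varepsilon+C\sqrt{\delta\log(1/\delta)}$ on the real input, under a randomized decoder.*

Both statements are proved in Appendix C.

## 4 Evaluation of the Bounds

**Setup.** We apply the results analytically to several kinds of system, with regular experts, Gaussian inputs and error $2^{-p}$, where $2\le p\le d$. The last three rows use the uniform law on $\mathcal W_p$ and large $p$. The two rows involving $S$ assume $C\log p\le\log S\le p\le\sqrt d$.

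**Baseline.** Savings are measured against the static cost $H(\widehat W)+O(N)$. Resident bits count toward a system's cost.

| Input-dependent choice | Saving in bits per weight |
|---|---|
| Row or column masks, as in FloE, CATS and TEAL | $O(1)$ |
| One of $p+1$ bit-widths for each row | $O(\log p)$ |
| Best layout with neuron-sized blocks, $B=3pd$ | $\Theta(\log S)$ |
| Best layout with $B=d\lceil\log S\rceil$ | $\Theta(p)$ |
| Row masks with a bias-free ReLU gate | at least $(\frac12-o(1))p$ |

**Analysis.** The first two rows follow from Theorem A.1, since the choices have entropy $O(d)$ and $O(d\log p)$. They hold for every predictor and every way of correcting for skipped weights. The next two rows follow from Theorem 3.2.

The last row is proved in Appendix B. It shows that the main theorem depends on the activation: at high precision, masks give a multiplicative saving for ReLU and only an additive one for SiLU.

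## 5 Conclusion

For regular SwiGLU experts and inputs, the gain from input-dependent loading is limited by the information in the requests. Neuron masks are worth a bounded number of bits per weight, and redundant layouts attain the optimal exchange rate up to constants in the range of Theorem 3.2.

Three limitations remain. The constant in our proof grows exponentially with $m/d$, so (2) gives no numerical prediction for a 2-bit Mixtral. Inputs confined to low-dimensional sets are not regular, and may allow larger savings. We also do not determine the cost for blocks much smaller than $d$ bits.

## Impact Statement

This work is theoretical. It may help designers judge which reductions in inference traffic are attainable.

## A Theoretical Analysis

### A.1 Preliminary

We write $H$ for discrete entropy, $\mathrm{Ent}$ for differential entropy and $\gamma$ for standard Gaussian measure. Statements use bits. The proofs in A.3 use nats, which only changes constants. Finite differences are $\Delta_hF(x)=F(x+h)-F(x)$.

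**Activations.** We call $\sigma$ **admissible** if it is real-analytic, all its derivatives of positive order are bounded, and for each $n\ge2$ there is $C_n$ such that
$$|\sigma^{(n)}(y)|\ge e^{-C_ny^2}\qquad\text{for }|y|\ge C_n .$$
SiLU is admissible because $\sigma^{(n)}(y)\sim(y+n)e^y$ as $y\to-\infty$ and $\sigma(y)=y+\sigma(-y)$. GELU is admissible because its derivatives of order at least two are nonzero polynomials times $e^{-y^2/2}$.

**Proof of (1).** The event $Z=z$ is the intersection of two conditions. The first is that the encoding of $W$ agrees with $z$. The second is that the GPU, when answered according to $z$, requests exactly the addresses in $z$. The first depends only on $W$, and the second only on the input and context. This gives conditional independence.

Given the input and context, the resident bits and the successive replies form a prefix-free description of $Z$, of mean length at most $M+tB$. Given $W$, the address set determines $Z$. A random subset of $n$ addresses with mean size $t'$ has entropy at most $t'\log(en/t')$, which here is at most $t\log(eS)$. Conditioning on a variable independent of $W$ cannot decrease $I(W;Z)$, and likewise for $x$. This proves (1). A discrete shared random seed can be included in $Z$ without changing the bounds. ∎

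**The static baseline.** Round the entries of $\sqrt d\,W$ independently and without bias to a grid of spacing $c\varepsilon$. Given $\widehat W$, each rounded entry has $O(1)$ possible values, so the total entropy is at most $H(\widehat W)+CN$. Each hidden activation changes by $O(c\varepsilon)$ in $L^2$. Rounding the down projection adds mean squared error at most $c^2\varepsilon^2$ times the squared norm of the hidden vector. The error is therefore at most $\varepsilon$ for small $c$.

**The sensitivity matrix.** Put $\mathcal S=(W,Z)$ and $L=d+I(x;Z)$, and let $\nu_Z$ be the law of $x$ given $Z$. It is also the law of $x$ given $\mathcal S$. Write $\varphi_i(y_1,y_2)=\sigma(b_i+y_1)y_2$ and $a_i(x)=\varphi_i(\Theta_ix)$. The derivative of $f_W$ in a direction $\dot W=(\dot\Theta,\dot V)$ is
$$\dot f(x)=\sum_i\Big[a_i(x)\,\dot v_i+\big(\nabla\varphi_i(\Theta_ix)^\top\dot\Theta_ix\big)v_i\Big]. \tag{3}$$
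Let $\Gamma$ be the $N\times N$ matrix of the quadratic form $\Gamma(\dot W)=\mathbb E[|\dot f(x)|^2\mid\mathcal S]$.

### A.2 Main Theorem

**Theorem A.1.** *Let $\sigma$ be admissible. Let $W$ have any distribution on regular experts, and let $x$ be an independent regular input. For $2\le p\le d$, every transcript with error $2^{-p}$ satisfies*
$$H(\widehat W\mid Z)\ \le\ C\big(N+d\,I(x;Z)\big).$$
*In particular, (2) holds.*

**Remark A.2.** The assumptions hold after a small random perturbation.

An input with bounded sixth moments in every direction becomes regular when independent Gaussian noise of any fixed variance is added.

For the weights, start from any projections of bounded operator norm with $m\asymp d$, and add independent $\mathcal N(0,\tau^2/d)$ entries. A fixed unit combination of rows has norm at most $2\delta$ with probability at most $(C\delta/\tau)^d$. On the event that the operator norms are bounded, it suffices to check a net of $(C/\delta)^{d/2}$ combinations for each set of at most $d/4$ neurons. There are at most $2^m$ such sets. For small constant $\delta$, a union bound shows that the expert is regular, for a suitable $K$, with probability $1-e^{-\Omega(d)}$.

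*Proof of Theorem A.1.* We may assume that $I(x;Z)<\infty$. We may also assume $d\ge4K$, since $H(\widehat W)\le N(p+C)$. Lemmas A.5 and A.6 below give
$$H(\widehat W\mid Z)\le C\,\mathbb E\Big[N+\operatorname{tr}\Gamma-\tfrac12\ln\det(\Gamma+\varepsilon^2I)\Big]\le CdL .$$
This is the claim, because $N\asymp d^2$. For (2), combine (1) with $I(W;Z)\ge H(\widehat W)-H(\widehat W\mid Z)$. ∎

### A.3 Technical Proof

Call a random vector $Y$ **spread** if
$$\dim Y\le Cd,\qquad\mathbb E|Y|^2\le Cd,\qquad\mathrm{Ent}(Y\mid\mathcal S)\ge-CL .$$
Vectors in $W$-dependent subspaces are written in orthonormal coordinates. The input is spread, since $\mathrm{Ent}(x\mid\mathcal S)=\mathrm{Ent}(x)-I(x;Z)$. We use three facts.

- **(S1)** If $(Y,Y')$ is spread, then $Y$ is spread and $\mathrm{Ent}(Y'\mid Y,\mathcal S)\ge-CL$. Indeed, both terms of the chain rule are at most $Cd$, by the Gaussian maximum-entropy bound.
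- **(S2)** An $\mathcal S$-measurable linear map preserves spreadness if it has bounded norm and a right inverse of bounded norm. Such a map is an orthogonal projection followed by an invertible map with log-determinant $O(d)$.
- **(S3)** If $Y$ is spread and $\int e^{\Psi(y,\mathcal S)}d\gamma(y)\le e^{Cd}$, then $\mathbb E\Psi(Y,\mathcal S)\le CL$. The mean divergence of the conditional law of $Y$ from $\gamma$ is at most $CL$, and $\mathbb E_\nu\Psi\le\mathrm{KL}(\nu\|\gamma)+\ln\mathbb E_\gamma e^\Psi$ for every $\nu$.

The first lemma uses the cube construction of Host & Kra (2005).

**Lemma A.3.** *Let $E_0,\dots,E_r$ be $W$-measurable subspaces of fixed dimensions, with $r\le C$. There are random $h_l\in E_l$ such that $(x,h_0,\dots,h_r)$ is spread and every vertex $x+\sum_{l\in T}h_l$, $T\subseteq\{0,\dots,r\}$, has law $\nu_Z$ given $\mathcal S$.*

*Proof.* Suppose $h_{<l}$ has been constructed. Write $x=x'+x''$ with $x'\in E_l$ and $x''\perp E_l$. Draw $\tilde x'$ as a conditionally independent copy of $x'$ given $(x'',h_{<l},\mathcal S)$, and put $h_l=\tilde x'-x'$.

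Then $(x+h_l,h_{<l})$ and $(x,h_{<l})$ have the same law given $\mathcal S$. This proves the claim about the vertices, and gives $\mathbb E|h_l|^2\le4\mathbb E|x|^2$. Appending $h_l$ changes the conditional entropy by $\mathrm{Ent}(x'\mid x'',h_{<l},\mathcal S)$, which is at least $-CL$ by (S1). ∎

The next lemma expresses that the activation is nowhere flat. Its proof is the box-counting argument for sublevel sets of Carbery, Christ & Wright (1999).

**Lemma A.4.** *Let $2\le r\le C$, $|b|\le K$ and $\psi\in\{\sigma,\sigma'\}$. Let $y,s_1,\dots,s_r$ be independent standard Gaussians. There is a constant $\eta\in(0,1)$ such that*
$$\mathbb E\,|\Delta_{s_1}\cdots\Delta_{s_r}\psi(b+y)|^{-\eta}\le C .$$

*Proof.* Call the difference $F(y,s)$. Its mixed derivative is
$$\partial_{s_1}\cdots\partial_{s_r}F=\psi^{(r)}\Big(b+y+\sum_ls_l\Big)=:G(y,s).$$
By admissibility, $\psi^{(r)}$ has finitely many zeros, each of finite order, and is at least $e^{-Cy^2}$ in absolute value for large $|y|$. So $G$ has a bounded negative moment of some small order, and $\Pr(|G|\le\lambda)\le C\lambda^c$.

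Let $0<\delta<1$ and $\lambda=\delta^{1/(2r+2)}$. Fix $y$ and tile $s$-space with cubes of side $\ell=c\lambda$. Call a tile good if $|G|>\lambda$ somewhere on it. The other tiles have total probability at most $C\lambda^c$, averaged over $y$. Since $G$ is Lipschitz, on a good tile it has constant sign and $|G|\ge\lambda/2$.

Suppose $\{|F|\le\delta\}$ occupies a fraction $\tau>0$ of a good tile. Choose two independent uniform points of the tile. By $r$ applications of Cauchy–Schwarz, all $2^r$ corners of the axis-parallel box they span lie in this set with probability at least $\tau^{2^r}$. Some side is shorter than $\ell\tau^{2^r}/(4r)$ with probability at most half of that.

Hence there is a box with all corners in the set and no short side. Integrating $G$ over it gives
$$2^r\delta\ \ge\ \frac\lambda2\Big(\frac{\ell\,\tau^{2^r}}{4r}\Big)^r ,$$
so $\tau\le C\delta^c$. The sum over tiles of volume times maximal Gaussian density is bounded. Therefore $\Pr(|F|\le\delta)\le C\delta^c$, and any sufficiently small $\eta$ works. ∎

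We now prove Observation 1. Cancelling ridge functions by differencing along their null directions is a classical device; see Diaconis & Shahshahani (1984).

**Lemma A.5.** $\ \mathbb E\ln\det(\Gamma+\varepsilon^2I)\ge-CdL$.

*Proof.* Put $\kappa=\lfloor d/(2K)\rfloor$, $q=\lceil m/\kappa\rceil$ and $r=2q$. Then $r\le C$ and $2\kappa\le m$.

**Step 1: isolating a group.** Fix $\alpha$ with $|\alpha|\le\kappa$. Split its complement into $q$ sets $\beta$ of size at most $\kappa$, allowing empty sets. Let $E_1,\dots,E_r$ list each space $\ker\Theta_\beta$ twice, and let $E_0=\ker\Theta_\alpha$. Take the vectors $h_l$ of Lemma A.3. Write $\Delta=\Delta_{h_1}\cdots\Delta_{h_r}$, and for $i\in\alpha$ set
$$Y_i=(\Theta_ix,\Theta_ih_1,\dots,\Theta_ih_r),\qquad A_i=\Delta a_i(x),\qquad D_i=\Delta[\nabla\varphi_i(\Theta_i\,\cdot)](x)\in\mathbb R^2 .$$
Both $A_i$ and $D_i$ are fixed functions of $Y_i$.

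Regularity applied to $\alpha\cup\beta$ shows that $\Theta_\alpha$, restricted to $\ker\Theta_\beta$, has a right inverse of norm at most $K$. By (S2), the vector $(Y,h_0)$ is spread, where $Y=(Y_i)_{i\in\alpha}$.

We need two estimates under Gaussian measure. Let $z$ denote the coordinate $u_i\cdot x$ of $Y_i$. Let $\Delta\sigma$ and $\Delta\sigma'$ denote the differences of Lemma A.4 at the gate coordinates of $Y_i$. Then
$$A_i=z\,\Delta\sigma+\cdots,\qquad D_i=(z\,\Delta\sigma'+\cdots,\ \Delta\sigma),$$
where the omitted terms do not involve $z$. If $\tilde Y_i$ is a second copy, $\det(D_i,\tilde D_i)$ is affine in $z$ with slope $\Delta\sigma'\cdot\widetilde{\Delta\sigma}$. For Gaussian $z$ we have $\sup_\theta\mathbb E|z-\theta|^{-\eta}<\infty$. Lemma A.4 therefore gives, for independent standard Gaussian $Y_i,\tilde Y_i$,
$$\sup_{\theta\in\mathbb R}\mathbb E_\gamma|A_i-\theta|^{-\eta}\le C,\qquad\mathbb E_\gamma|\det(D_i,\tilde D_i)|^{-\eta}\le C. \tag{4}$$

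**Step 2: the down projection.** The $\dot V$-block of $\Gamma$ is $\Sigma_a\otimes I_d$, where $\Sigma_a=\mathbb E[aa^\top\mid\mathcal S]$. The operator $\Delta$ annihilates $a_i$ for $i\notin\alpha$, and each of its $2^r$ vertices has law $\nu_Z$. So for $\theta\in\mathbb R^m$,
$$4^r\,\theta^\top\Sigma_a\theta\ \ge\ \mathbb E\Big[\Big(\sum_{i\in\alpha}\theta_iA_i\Big)^2\,\Big|\,\mathcal S\Big].$$
Summing over a partition of $[m]$ into $q$ groups gives $\Sigma_a\succeq c\bigoplus_\alpha\mathbb E[A_\alpha A_\alpha^\top\mid\mathcal S]$.

By Gram–Schmidt, the determinant of one block is $\prod_{i\in\alpha}\mathbb E[(A_i-\ell_i)^2\mid\mathcal S]$. Here $\ell_i$ is a linear combination of the earlier $A_j$, with $\mathcal S$-measurable coefficients. Integrating the $Y_i$ in reverse order and using (4),
$$\mathbb E_\gamma\prod_{i\in\alpha}|A_i-\ell_i|^{-\eta}\le C^\kappa .$$
Thus (S3) gives $\sum_{i\in\alpha}\mathbb E\ln|A_i-\ell_i|\ge-CL$. By Jensen's inequality,
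$$\mathbb E\ln\det(\Sigma_a\otimes I_d)\ge-CdL. \tag{5}$$

**Step 3: the gate and up projections of a group.** For $h\in\ker\Theta_i$, the operator $\Delta_h$ maps the $i$-th term of (3) to $(\nabla\varphi_i(\Theta_ix)^\top\dot\Theta_ih)\,v_i$. A second difference along $\ker\Theta_i$ maps this to zero. Hence
$$\Delta\Delta_{h_0}\dot f(x)=\sum_{i\in\alpha}(D_i^\top\dot\Theta_ih_0)\,v_i .$$
Define the form $Q_{i,\alpha}(\dot\Theta_i)=\mathbb E[(D_i^\top\dot\Theta_ih_0)^2\mid\mathcal S]$, which is supported on $\mathbb R^2\otimes\ker\Theta_\alpha$. Since $V_\alpha$ is well conditioned,
$$\Gamma(\dot\Theta,\dot V)\ \ge\ c\sum_{i\in\alpha}Q_{i,\alpha}(\dot\Theta_i)\qquad\text{for every }\dot V. \tag{6}$$
Each vertex is distributed as $x$ and is independent of $W$. So the moment assumption gives $\mathbb E\operatorname{tr}Q_{i,\alpha}=\mathbb E|D_i|^2|h_0|^2\le Cd$.

Take a copy $(\tilde Y,\tilde h_0)$ of $(Y,h_0)$, independent given $\mathcal S$, and put $\zeta_i=D_i\otimes h_0+\tilde D_i\otimes\tilde h_0$. Its conditional second-moment matrix is at most $4Q_{i,\alpha}$. The linear map $(h_0,\tilde h_0)\mapsto\zeta_i$ has determinant $\det(D_i,\tilde D_i)^{\dim E_0}$. By (S1),
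$$\mathrm{Ent}(\zeta_i\mid\mathcal S)\ge\mathrm{Ent}(\zeta_i\mid Y,\tilde Y,\mathcal S)\ge-CL+\dim E_0\cdot\mathbb E\ln|\det(D_i,\tilde D_i)| .$$
The pair $(Y,\tilde Y)$ is spread, so (4) and (S3) give $\sum_{i\in\alpha}\mathbb E\ln|\det(D_i,\tilde D_i)|\ge-CL$. Summing over $i$ and applying the Gaussian maximum-entropy bound,
$$\sum_{i\in\alpha}\mathbb E\ln\det Q_{i,\alpha}\ge-CdL, \tag{7}$$
with determinants taken on $\mathbb R^2\otimes\ker\Theta_\alpha$.

**Step 4: the remaining directions.** Let $\bar Q_i$ be the average of $Q_{i,\alpha}$ over all $\kappa$-sets containing $i$. Since $\kappa/m\ge c$, averaging (6) gives
$$\Gamma(\dot\Theta,\dot V)\ge c\sum_i\bar Q_i(\dot\Theta_i). \tag{8}$$

Let $\alpha,\alpha'$ be $\kappa$-sets with $\alpha\cap\alpha'=\{i\}$, and let $Q,Q'$ be their forms. Given $w\in\ker\Theta_i$, regularity provides $w_1$ with
$$\Theta_\alpha w_1=0,\qquad\Theta_{\alpha'\setminus\{i\}}w_1=\Theta_{\alpha'\setminus\{i\}}w,\qquad|w_1|\le C|w| .$$
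Then $w-w_1\in\ker\Theta_{\alpha'}$. So the addition map $T$, from the direct sum of the two supports onto $\mathbb R^2\otimes\ker\Theta_i$, satisfies $TT^\top\succeq cI$.

Let $R$ be $Q\oplus Q'$ with its eigenvalues capped at one. Then $Q+Q'\succeq TRT^\top$. By interlacing, every compression of $R$ to a subspace has determinant at least $\det R$. Also $\ln\min(\lambda,1)\ge\ln\lambda-\lambda$. Hence, on $\mathbb R^2\otimes\ker\Theta_i$,
$$\ln\det(Q+Q')\ge\ln\det Q+\ln\det Q'-\operatorname{tr}Q-\operatorname{tr}Q'-Cd .$$

The average of $(Q+Q')/2$ over these pairs is $\bar Q_i$, and $\mathbb R^2\otimes\ker\Theta_i$ has codimension four. By concavity of $\ln\det$, the trace bound, and (7) averaged over $\alpha$,
$$\sum_i\mathbb E\ln\det(c\bar Q_i+\varepsilon^2I)\ge-CdL-8m\ln(1/\varepsilon)\ge-CdL. \tag{9}$$
The last step uses $p\le d$.

By (8), the Schur complement of the $\dot V$-block in $\Gamma+\varepsilon^2I$ is at least $\bigoplus_i(c\bar Q_i+\varepsilon^2I)$. Adding (5) and (9) proves the lemma. ∎

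**Lemma A.6.** *We have $\mathbb E\operatorname{tr}\Gamma\le CN$ and*
$$H(\widehat W\mid Z)\le C\,\mathbb E\Big[N+\operatorname{tr}\Gamma-\tfrac12\ln\det(\Gamma+\varepsilon^2I)\Big].$$

*Proof.* Put $\omega=\sqrt d\,W\in\mathbb R^N$. In the space $L^2(\nu_Z;\mathbb R^d)$, define $F(w)=\sqrt d\,f_{w/\sqrt d}$ and $\hat F=\sqrt d\,\hat f(\cdot,Z)$. Let $J(w)$ be the derivative of $F$, so that $J(\omega)^*J(\omega)=\Gamma$. By conditional independence, $\mathbb E\|\hat F-F(\omega)\|^2\le C\varepsilon^2N$.

**Smoothness.** Let $w=\omega+\rho\xi$, where $0<\rho\le1$ and $\xi$ is an independent standard Gaussian vector. We claim that
$$\mathbb E\|F(\omega)-F(w)-J(w)(\omega-w)\|^2\le C\rho^4N,\qquad\mathbb E\|J(w)-J(\omega)\|_{\rm HS}^2\le C\rho^2N. \tag{10}$$
After averaging over $Z$, these are expectations over independent $W,x,\xi$.

Put $\Xi=\xi/\sqrt d$ and differentiate along $W+\tau\Xi$, $0\le\tau\le1$. Let $\Xi_i$ be the perturbation of $\Theta_i$, and put $X_i=1+|\Theta_ix|+|\Xi_ix|$. The activation $a_i$ and its first two $\tau$-derivatives are at most $CX_i^3$. The gradient $\nabla\varphi_i$ and its first $\tau$-derivative are at most $CX_i^2$.

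Both $X_i$ and $|x|/\sqrt d$ have bounded sixth moments. The down block of $\Xi$ is independent of them, and its operator norm has bounded second moment. Hence $\mathbb E|\partial_\tau^2f|^2\le Cd$, and Taylor's formula gives the first bound.

At a given $x$, the squared entries of $J$ sum to
$$\sum_i\big(d\,a_i^2+|v_i\otimes\nabla\varphi_i|^2|x|^2\big).$$
For $\partial_\tau J$ the same formula holds with $a_i$ and $v_i\otimes\nabla\varphi_i$ replaced by their $\tau$-derivatives. Both sums have expectation at most $CN$. This gives $\mathbb E\operatorname{tr}\Gamma\le CN$ and the second bound in (10).

**One refinement.** Define $\mathcal I(j)=I(\omega;\omega+2^{-j}\xi\mid Z)$. For $1\le j<p$, put
$$s=\min(j,p-j),\qquad\rho=2^{-j},\qquad\rho'=\rho\,2^{-s/4},\qquad\lambda=2^{-s/2}.$$
Let $\Sigma=\operatorname{Cov}(\omega\mid w,Z)$, so that $\mathbb E\operatorname{tr}\Sigma\le\rho^2N$. With a fresh Gaussian $\xi'$, the chain rule and the maximum-entropy bound give
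$$\mathcal I(j+s/4)-\mathcal I(j)\le I(\omega;\omega+\rho'\xi'\mid w,Z)\le\tfrac12\mathbb E\ln\det(I+\Sigma/\rho'^2). \tag{11}$$

Let $P$ project onto the right singular vectors of $J(w)$ with singular value below $\lambda$. The pair $(w,Z)$ determines $P$, $J(w)$ and $\hat F-F(w)$. By (10),
$$\hat F-F(w)=J(w)(\omega-w)+e,\qquad\mathbb E\|e\|^2\le CN(\varepsilon^2+\rho^4)\le CN\rho^24^{-s}.$$
Applying the pseudoinverse of $J(w)(I-P)$ estimates $(I-P)(\omega-w)$ with error at most $\|e\|/\lambda$. Therefore
$$\mathbb E\operatorname{tr}\big((I-P)\Sigma\big)\le CN\rho^22^{-s}.$$

Let $n(u)$ count the singular values of $J(\omega)$ below $u$. The range of $P$ contains a subspace of dimension at least $\operatorname{rank}P-n(2\lambda)$ on which $\|J(\omega)v\|\ge2\lambda|v|$. On that subspace, $\|(J(\omega)-J(w))v\|\ge\lambda|v|$. By (10),
$$\mathbb E\operatorname{rank}P\le\mathbb E\,n(2\lambda)+CN2^{-s}.$$

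For $A\succeq0$ and $\Lambda\succeq I$, concavity gives $\ln\det(I+A)\le\ln\det\Lambda+\operatorname{tr}(\Lambda^{-1}A)$. Apply this in (11) with $\Lambda=2^sP+(I-P)$. The bounds on $\operatorname{tr}\Sigma$, $\operatorname{tr}((I-P)\Sigma)$ and $\operatorname{rank}P$ yield
$$\mathcal I(j+s/4)-\mathcal I(j)\le s\,\mathbb E\,n(2^{1-s/2})+CN2^{-s/2}. \tag{12}$$

**Summing the refinements.** Start at $j=1$, where $\mathcal I(1)\le CN$ because $|\omega|^2\le CN$. Replace $j$ by $j+s/4$ until $j\ge p-1$. The final step to $j=p$ costs at most $2N$, by the argument of (11) with $\rho'=\varepsilon$.

The values of $s$ are at least one and form two geometric sequences, with ratios $5/4$ and $3/4$. Thus $\sum2^{-s/2}\le C$, and the values not exceeding $u$ sum to at most $Cu$.

A singular value $\tau$ of $J(\omega)$ is counted in (12) only when $s\le\min\{p,\,2+2\log_2(1/\tau)\}$. Its total contribution is therefore at most
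$$C\Big(1+\ln^+\frac1{\max(\tau,\varepsilon)}\Big)\le C\Big(1+\tau^2-\tfrac12\ln(\tau^2+\varepsilon^2)\Big).$$
The last bracket is at least one. Summing over the $N$ singular values bounds $\mathcal I(p)$ by the right side of the lemma.

Finally take $w=\omega+\varepsilon\xi$. The difference between $\widehat W$ and the rounding of $w/\varepsilon$ has integer coordinates with bounded second moments, so its entropy is at most $CN$. Hence $H(\widehat W\mid Z)\le\mathcal I(p)+CN$. ∎

## B Block Layouts

*Proof of Theorem 3.2.* **Lower bound.** Draw the entries of $\sqrt d\,W$ independently and uniformly from the $2^p-1$ allowed values. They are centered and bounded, with variance at least $1/24$.

We use the following fact (Vershynin, 2012, Theorem 5.39). An $n\times k$ matrix with independent isotropic sub-Gaussian rows has all singular values within $\sqrt n\pm(C_0\sqrt k+u)$, except with probability $2e^{-c_0u^2}$. Here $c_0,C_0$ depend only on the sub-Gaussian norm.

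There are at most $(eK^2)^{d/K}$ sets of at most $d/K$ neurons. For large $K$ and $d$, a union bound shows that the random expert is regular with probability at least $\frac12$. So the uniform law on $\mathcal W_p$ has $H(\widehat W)\ge N(p-1)-1$. Now apply (2).

**Reduction to integer products.** Round the input to a grid of spacing $2^{-Cp}$ and clip it at $2^{Cp}$. Compute the gate and up products exactly. Round and clip the hidden vector in the same way, and compute the down product exactly.

The input errors are independent and symmetric, and all activations have bounded fourth moments. So each hidden coordinate has $L^2$ error $O(2^{-Cp})$, and the output error is at most $2^{-p}$ for large $C$. It remains to multiply each of three $p$-bit integer matrices by an $O(p)$-bit integer vector. We store the three matrices separately.

**Residue tables.** Put $w=\lceil\log(C_1p)\rceil$ and $\ell=\lfloor(\log S)/w\rfloor$, for a large constant $C_1$. Split the coordinates of the vector into chunks of length $\ell$, the last one possibly shorter.

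Since $\ell\le2^p$, the partial product of a chunk has $O(p)$-bit entries. By the Chinese remainder theorem and Chebyshev's bounds, it is determined by its residues modulo the primes up to $C_1p$. The number $\pi$ of these primes is at most $Cp/\log p$.

For one prime, the residue of the partial product depends only on the residues of the $\ell$ input coordinates. It can thus be looked up in a table of at most $2^{w\ell}\le S$ entries, each of at most $Kdw\le B$ bits.

Tabulating a full chunk removes at least $\ell pd/K$ bits of raw weights and adds at most $\pi Kdw\le Cpd$ bits of lookups. The assumption $\log S\ge C\log p$ makes $\ell$ at least any required constant. So the net saving is at least $c\pi d\log S$.

**Packing.** Use
$$t_0=\Big\lceil\frac{mdp}{B+cd\log S}\Big\rceil+\pi$$
slots of $B$ bits. Tabulate the first $\lfloor t_0/\pi\rfloor$ chunks, or all chunks if there are fewer, and give each lookup its own slot. If all chunks are tabulated, nothing more is needed. Otherwise the lookups and the remaining raw weights occupy at most
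$$mdp-(t_0-\pi)\,cd\log S\le t_0B$$
bits, so the raw weights fit in the unused space.

Store each slot once for each entry of its table, with the same raw bits in every version. A slot without a lookup is stored once. This uses at most $St_0$ blocks, and the GPU reads one version of each slot. Hence $t^*\le3t_0$. ∎

**The ReLU gate.** Take $\sigma(y)=\max(y,0)$, $b_i=0$, $W\in\mathcal W_p$ and a Gaussian input. First transfer approximations $\hat g_i$ with $|\hat g_i-g_i|\le1/p$, using $O(N\log p)$ bits. Then fetch exactly the neurons with $\hat g_i\cdot x>-p^{-1/4}$.

An active neuron is missed with probability at most $e^{-p^{3/2}/2}$. By Cauchy–Schwarz, the mean squared error is at most $Cd\,e^{-p^{3/2}/4}$, which is below $4^{-p}d$ for large $p$. Since $|g_i|\ge1/K$, the expected fraction of neurons fetched is $\frac12+O(p^{-1/4})$. The traffic is $(\frac12+o(1))Np$, although the request information is at most $m$ bits.

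## C Resident Memory and Coarse Transfers

*Proof of Corollary 3.3.* Let $R$ be the resident string. Condition on a route $\mathcal A$, which does not change the law of the weights, and let $t_{\mathcal A}$ be the mean number of reads. As in the proof of (1), $Z$ is a transcript for each selected expert, with request information at most $t_{\mathcal A}\log(eSt/t_{\mathcal A})$. The replies carry at most $t_{\mathcal A}B$ bits beyond $R$.

Applying Theorem A.1 to the $k$ selected experts gives
$$H(\widehat W_{\mathcal A}\mid R)\le t_{\mathcal A}B+Ck\big(N+d\,t_{\mathcal A}\log(eSt/t_{\mathcal A})\big).$$
Average over routes. By concavity, the average of $t_{\mathcal A}\log(eSt/t_{\mathcal A})$ is at most $t\log(eS)$.

Shearer's inequality says that an independent random index set containing each index with probability $k/n$ retains at least a $k/n$ fraction of the joint entropy on average. So the average of the left side is at least $\frac kn\big(H(\widehat W_1,\dots,\widehat W_n)-M\big)$. ∎

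*Proof of Proposition 3.4.* We use the coupling method of Marton (1986) with the inequality of Talagrand (1996): every law $\nu$ has a coupling with $\gamma$ whose mean squared distance is at most $2\,\mathrm{KL}(\nu\|\gamma)$, in nats.

Generate $Z$ from the dummy input. Given the real input $x$, draw $\tilde x$ from such a coupling of $\gamma$ with $\nu_Z$, and output $\hat f(\tilde x,Z)$. The triple $(W,Z,\tilde x)$ has the same law as in the original system. Hence
$$\mathbb E|\hat f(\tilde x,Z)-f_W(\tilde x)|^2\le\varepsilon^2d,\qquad\mathbb E|x-\tilde x|^2\le2\delta d .$$

For $u\ge1$, we have $|a_i(x)-a_i(\tilde x)|\le Cu\,|\Theta_i(x-\tilde x)|$ whenever $|\Theta_ix|$ and $|\Theta_i\tilde x|$ are at most $u$. Each of $x$ and $\tilde x$ is standard Gaussian and independent of $W$. So the complementary event contributes at most $Ce^{-cu^2}$ to the mean square of each hidden coordinate. The operator-norm bounds give
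$$\mathbb E|f_W(x)-f_W(\tilde x)|^2\le Cd\,\big(u^2\delta+e^{-cu^2}\big).$$
Take $u^2=C\log(1/\delta)$ and apply the triangle inequality. ∎
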